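# A Short Proof That Induction Heads with Relative Positional Encoding Are Learned as Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

An induction head lets a two-layer transformer continue a pattern that has already appeared in its context. Wang and Sato showed that, with relative positional encoding, three successive gradient steps store this mechanism in the weights as associative memories. However, their proof uses fourteen lemmas, a long case analysis and several approximations. This paper gives a self-contained proof from two short symmetry lemmas. Relabeling the vocabulary reduces each learned score to a scalar derivative. Swapping two tokens evaluates that derivative for both attention layers at once. We obtain the leading term of each score, with no condition relating vocabulary size to sequence length.

## 1 Introduction

Transformers can use patterns in a prompt without changing their weights. A basic circuit behind this in-context learning is the induction head [3, 4], which predicts $B$ from a context $A\,B\cdots A$. Bietti et al. [2] explained how gradient descent builds it from associative memories. Wang and Sato [1] extended the analysis to relative positional encoding (RPE). Their main theorem says that the three memories are learned by one gradient step each, and that the score for attending to the previous position depends on neither the token nor its position.

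However, the proof in [1] is long. It expands each gradient as a matrix, splits the last one into eight expectations, and evaluates them by cases in ten supporting lemmas. It also treats the model's predictions as uniform, linearizes a softmax, and imports the second-layer estimates from [2].

In this paper, we avoid computing any gradient matrix. Our contributions are as follows:

- We prove the main theorem of [1], in both its formal and its quantitative form, from two elementary lemmas. We differentiate the actual loss at the actual iterates and use no result of [1] or [2].
- We identify the leading terms of the scores, which shows that they are positive for large vocabularies and lengths.
- We show that the simplification of the second layer made in the proof of [1] is necessary for their quantitative formula. Their formal statement holds with or without it.

## 2 Related work

| Paper | Setting | Method |
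|---|---|---|
| Bietti et al. [2] | triggered bigrams, absolute positions | expansion of gradients |
| Wang and Sato [1] | triggered bigrams, RPE | expansion of gradients |
| Musat et al. [5, 6] | item–label pairs, lists of blocks | invariant subspaces |
| Gibson et al. [7] | random Markov chains, RPE | symmetry-constrained model |
| This paper | triggered bigrams, RPE | relabeling and swapping |

*Table 1: Closely related analyses of induction heads.*

**Associative memory.** The data model, the top-down training schedule and the reading of gradients as memories come from [2]. The RPE model and the theorem we reprove come from [1]. We know of no other proof of that theorem. Nichani et al. [8] analyze staged training on Markov data, and Kawata et al. [9] study positional shortcuts in a related copying task.

**Symmetry and induction head.** Reducing an induction head to a few scalars is an existing idea. Reddy [10] proposed a three-parameter model. Musat et al. [5, 6] proved that symmetries of the data confine gradient descent to a small subspace. Gibson et al. [7] used token permutations to reduce a two-layer model to scalar coefficients and relative positional biases, a parametrization very close to ours. Our Lemma 1 is an instance of this idea, and we claim no novelty for it. What we add is the evaluation of the scalars in the setting of [1], through Lemma 2.

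## 3 Preliminaries

### 3.1 Transformer architecture

Let $z_{1:T}$ be a sequence over a vocabulary $\mathcal V$ of size $V$, and let $\sigma$ be the softmax. The query matrices are the identity, $\Phi_1=W_O^1W_V^1$, and $r_{-j}$ encodes the position $j$ steps back. The first layer computes

$$
a_{t,\cdot}=\sigma\Big(\big(w_E(z_t)^\top W_K^1(w_E(z_s)+r_{s-t})\big)_{s\le t}\Big),\qquad
h_t=\sum_{s\le t}a_{t,s}\Phi_1w_E(z_s).
$$

Put $x_t=w_E(z_t)+h_t$. The second layer computes attention weights $b$ and logits $\xi$ by

$$
b=\sigma\big((x_T^\top W_K^2x_t)_{t\le T}\big),\qquad
\xi=W_U\Big(W_O^2W_V^2\sum_tb_tx_t+x_T\Big).\tag{1}
$$

We call (1) the **unsimplified model**. To train the key matrices, Wang and Sato take token embeddings as queries and values, and $h_t$ as keys [1, Appendix C.3, Steps 2 and 3]. This gives the **simplified model**

$$
b=\sigma\big((w_E(z_T)^\top W_K^2h_t)_{t\le T}\big),\qquad
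\xi=W_U\Big(W_O^2W_V^2\sum_tb_tw_E(z_t)+x_T\Big).\tag{2}
$$

We always write the query on the left of a key matrix. The rows of $W_U$ are $w_U(v)^\top$.

### 3.2 Associative memory

As in the calculations of [1, 2], near-orthogonality is taken to be exact.

**Assumption 1.** The vectors $w_E(v),\Phi_1w_E(v),w_U(v),r_{-j}$ form an orthonormal family. So do the vectors $W_V^2w_E(v),W_V^2\Phi_1w_E(v)$.

In particular $W_Ux_T=0$, so the last residual term does not affect the logits.

**Definition 1.** For orthonormal families $(e_i)$ and $(e'_j)$, the matrix $W=\sum_{i,j}\lambda_{ij}e_ie_j'^\top$ is an *associative memory* with *scores* $\lambda_{ij}=e_i^\top We'_j$.

### 3.3 Bigram model with triggered transitions

A trigger $q$ and an output token $y$ are drawn independently and uniformly from $\mathcal V$. Every occurrence of $q$ is followed by $y$, and all other tokens are drawn uniformly. We condition on $z_T$ being the second occurrence of $q$. The first occurrence is at $t_q$. We put $t_o=t_q+1$, so that $y=z_{t_o}$.

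The loss is $L=\mathbb E[-\log\sigma(\xi)_y]$. The matrices $W_O^2,W_K^2,W_K^1$ start at zero and, in this order, each takes one gradient step with learning rate $\eta>0$. All other weights are frozen.

## 4 Theoretical result

### 4.1 Learning of the three memories

We first recall the result to be proved. Part (i) is its formal statement. Part (ii) is its quantitative statement, derived in [1] for model (2).

**Theorem 1 (Theorems 2 and 3 of [1]).** *After the three steps, the following hold.*

*(i) There are learned scores $\chi,\psi,\omega$ such that*

$$
\begin{aligned}
W_K^1&=\textstyle\sum_v\chi(v)\,w_E(v)r_{-1}^\top+(W_K^1)',\\
W_K^2&=\textstyle\sum_v\psi(v)\,w_E(v)(\Phi_1w_E(v))^\top+(W_K^2)',\\
W_O^2&=\textstyle\sum_v\omega(v)\,w_U(v)(W_V^2w_E(v))^\top+(W_O^2)',
\end{aligned}
$$

*where the primed matrices collect the other associations.*

*(ii) For every $v\in\mathcal V$,*

$$
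w_E(v)^\top W_K^1r_{-1}
=\frac{\eta\alpha\alpha'}{T}\sum_{t=1}^T\frac{P(t_q=t-1)}{t}\,O(1)
+\frac{\eta\alpha\alpha'}{T}\sum_{t=1}^T\frac{P(t_q=t)}{t^2}\,O\Big(\frac1V+\frac1T\Big).
$$

Here, as in Step 3 of their proof, $\alpha$ and $\alpha'$ are the scores learned by $W_O^2$ and $W_K^2$. Part (i) is informative only once the scores and the remainders are described. We therefore prove a sharper statement, whose complete form is Theorem 3 in Appendix A.

**Theorem 2 (informal).** *Part (i) holds in both models, with scores that are exactly independent of $v$. In model (2), the three scores are positive for large $V$ and $T$, and with $\alpha=\omega$, $\alpha'=\psi$,*

$$
w_E(v)^\top W_K^1r_{-1}
=\frac{\eta\alpha\alpha'}{T}\sum_{t=1}^T\frac{P(t_q=t-1)}{t}\cdot
\frac1V\Big\{1-\frac1t+O\Big(\frac1V+\frac1T\Big)\Big\}.\tag{3}
$$

Equation (3) gives part (ii), with the $O(1)$ factor identified and no need for the second sum.

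The proof has two ingredients. By Lemma 1, each score is a multiple of one directional derivative of $L$. By Lemma 2, moving the second-layer scores in a direction $f$ lowers $L$ at a rate of about $\frac\omega T\,\mathbb E[f_{t_o}-\bar f]$, where $\bar f$ is the average over positions. For each key matrix, it then suffices to write down $f$ and evaluate it at $t_o$.

**Remark 1.** The factor $1/V$ in (3) reflects the probability that $v$ is the output token. It appears in the gradient formula of [1] but is missing from the leading term at the end of their proof. This does not affect their statement.

We can also bound the remainder $(W_K^1)'$, which shows that the first layer is a previous token head.

**Corollary 1.** *In model (2), fix $\eta$ and let $V\ge T$ with $T$ sufficiently large. On every input and at every position $t\ge2$, the trained weight $a_{t,s}$ is uniquely maximized at $s=t-1$.*

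### 4.2 Role of the simplified second layer

In model (1), the three desired scores are still positive, but formula (ii) fails.

**Proposition 1.** *In model (1), fix $\eta$ and a sufficiently large $T$, and let $V\to\infty$. Then $\omega$, $\psi$ and $\chi$ are eventually positive, of orders $V^{-1}$, $V^{-2}$ and $V^{-2}$. The score of $r_0$ eventually exceeds that of $r_{-1}$.*

The right side of (ii) is then $O(V^{-3})$, while the left side has order $V^{-2}$. So (ii) has to be read in model (2), where [1] derives it. Neither Corollary 1 nor Proposition 1 is used to prove Theorem 1.

## 5 Conclusion

The learning theorem of [1] follows from two symmetries of the data. Relabeling tokens determines the form of the three matrices, and swapping tokens yields the attention scores. The argument needs neither uniform predictions nor a linearized softmax.

## 6 Limitations

We keep the setting of [1]: population loss, uniform distributions, orthogonal embeddings and one step per matrix. Corollary 1 identifies the position that receives the most attention. It does not say that attention is concentrated there, which would require larger weights.

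## A Learning of the induction head

### A.1 Notation table

| Symbol | Description |
|---|---|
| $p_v$ | predicted probability $\sigma(\xi)_v$ |
| $\delta_t$, $u_t$ | $\mathbf 1\{z_t=y\}$, $\mathbf 1\{z_t=q\}$ |
| $m_t$ | $\frac1t\sum_{s\le t}u_s$ |
| $\bar f$ | $\frac1T\sum_{t=1}^Tf_t$ |
| $\mu$, $\epsilon$ | $\mathbb E[1/t_o]$, $1/V+1/T$ |
| $J$ | the $V\times V$ all-ones matrix |
| $\dot F$ | derivative of $F$ in a scalar parameter $\theta$ at $\theta=0$ |

Throughout, $V\ge2$ and $T\ge4$. Except in Appendix B.3, implied constants depend only on an upper bound for $\eta/V$. In particular, for any fixed $\eta$ they are uniform in $V$ and $T$.

### A.2 Setup

**1. Input sequence.** A string whose last token occurs exactly twice determines $q$ and $y$. Exactly one of its tokens is forced, so before conditioning it has probability $V^{-2}V^{-(T-1)}$. The input is therefore uniform over such strings. Hence $t_q$ is uniform on $\{1,\dots,T-1\}$. Given $t_q$ and $q$, the tokens outside positions $t_q$ and $T$ are independent and uniform on $\mathcal V\setminus\{q\}$. The case $t_o=T$, in which $y=q$, is included. We have

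$$
\mu=\frac1{T-1}\sum_{t=2}^T\frac1t\sim\frac{\log T}{T},\qquad
\frac{P(t_o=T)}{T}\le\frac2{T^2}\le2\epsilon\mu.\tag{4}
$$

**2. Scores.** In model (2), the loss depends on the trained matrices only through the three $V\times V$ *tables*

$$
w_U(v)^\top W_O^2W_V^2w_E(k),\qquad
w_E(v)^\top W_K^2\Phi_1w_E(k),\qquad
w_E(v)^\top W_K^1w_E(k),\tag{5}
$$

and the *columns* $(w_E(v)^\top W_K^1r_{-j})_v$ for $0\le j<T$. Model (1) has four more tables. One belongs to $W_O^2$, with $\Phi_1w_E(k)$ in place of $w_E(k)$. Three belong to $W_K^2$, with the other choices of $w_E$ or $\Phi_1w_E$ on each side.

**3. Loss.** Suppose that $\xi_v=\sum_tc_t\mathbf 1\{z_t=v\}$, up to a shift common to all $v$. The cross-entropy has derivative $\sum_vp_v\dot\xi_v-\dot\xi_y$, so

$$
-\dot L=\mathbb E\sum_t(\delta_t-p_{z_t})\,\dot c_t.\tag{6}
$$

### A.3 Theoretical analysis of learning

**Theorem 3 (formal).**

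*(a) In both models, each trained matrix is the associative memory given by its tables and columns. Every table is a multiple of $I-J/V$, and every column is constant.*

*(b) Let $\omega,\psi,\kappa$ be the multiples for the three tables in (5), and let $\chi_j$ be the value of column $j$. In model (2),*

$$
\omega=\frac{\eta}{VT}\Big(1+\frac{T}{V^2}\Big)\big(1+O(\epsilon)\big),\tag{7}
$$

$$
\psi=\frac{\eta\omega}{VT}\Big\{\mu-\frac1T+O(\epsilon\mu)\Big\},\tag{8}
$$

$$
\chi_j=\frac{\eta\omega\psi}{VT}\Big\{\mathbf 1\{j=1\}\,\mu-\mathbb E\frac{\mathbf 1\{t_o>j\}}{t_o^2}+O(\epsilon\mu)\Big\}.\tag{9}
$$

Part (a) gives Theorem 1(i) with the constant scores $\chi_1,\psi,\omega$. The remainders consist of the $J$ terms and the other tables and columns. Equation (9) with $j=1$ is (3), and so gives Theorem 1(ii). Positivity of $\omega,\psi,\chi_1$ for large $V$ and $T$ follows from (4) and $\mathbb E[t_o^{-2}]\le\mu/2$.

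*Proof.* We use the two lemmas of Appendix B.1. Lemma 1 proves (a) and reduces (b) to three directional derivatives.

**Step 1: Training of $W_O^2$.** Both attention layers are uniform and $p_v=1/V$. Setting the first table in (5) to $\theta I$ gives $c_t=\theta/T$. By (6) and Lemma 1,

$$
\omega=\frac{\eta}{(V-1)T}\Big(\mathbb E\sum_t\delta_t-\frac TV\Big).
$$

In particular $|\omega|\le\eta/(V-1)=O(1)$. If $t_o<T$, the label occurs at $t_o$, and with probability $1/(V-1)$ at each of $T-3$ other positions. If $t_o=T$, it occurs exactly twice. Thus

$$
\mathbb E\sum_t\delta_t=\frac{T-2}{T-1}\Big(1+\frac{T-3}{V-1}\Big)+\frac2{T-1}=1+\frac T{V-1}+O(\epsilon),
$$

which proves (7). Taking this step in model (1), as [1] does, gives the same $\omega$ and one more table that model (2) never reads.

**Step 2: Training of $W_K^2$.** Setting the second table to $\theta I$ makes the second-layer scores $\theta m_t$, where

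$$
m_t=\frac{\mathbf 1\{t\ge t_q\}+\mathbf 1\{t=T\}}{t}=O(1/t_o).
$$

We have $\mathbb E\,m_t=1/(T-1)$ for $t<T$ and $m_T=2/T$, so $\mathbb E\,\bar m=1/T+2/T^2$. Also $\mathbb E\,m_{t_o}=\mu+P(t_o=T)/T$. Lemma 2 with $S=0$ and $f=m$, together with (4) and Lemma 1, proves (8).

**Step 3: Training of $W_K^1$.** Set every entry of column $j$ to $\theta$, so that $a_{t,s}\propto\exp(\theta\mathbf 1\{s=t-j\})$. Up to a common shift, the second-layer scores are

$$
\psi\sum_{s\le t}a_{t,s}u_s=\psi m_t+\theta\psi f^{(j)}_t+o(\theta),\qquad
f_t^{(j)}=\mathbf 1\{t>j\}\,\frac{u_{t-j}-m_t}{t}.
$$

Both $m$ and $f^{(j)}$ are functions of $t_q$, and $\psi m_t=O(1/T)$ by (8). Moreover,

$$
\sum_t|f^{(j)}_t|\le\frac2{t_q}+\sum_{t\ge t_q}\frac2{t^2}=O(1/t_o).
$$

So Lemma 2 applies to $f^{(j)}$, and the average of $f^{(j)}$ over positions has expectation $O(\mu/T)$. At the output position,

$$
f^{(j)}_{t_o}=\frac{\mathbf 1\{j=1\}}{t_o}-\frac{\mathbf 1\{t_o>j\}}{t_o^2}+O\Big(\frac{\mathbf 1\{t_o=T\}}{T}\Big).
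$$

The derivative is linear in the direction, so the factor $\psi$ comes out. Taking expectations and using (4) and Lemma 1 proves (9). ∎

**Remark 2.** Each gradient is a combination of outer products of the vectors in Assumption 1, with coefficients continuous in their inner products. Hence, for Gaussian embeddings and frozen matrices with entries of variance $1/d$, and for fixed $V,T,\eta$, the scores converge in probability to those above as the dimension $d\to\infty$.

## B Other theoretical proofs

### B.1 Supporting lemmas

**Lemma 1 (Relabeling).** *Theorem 3(a) holds. A trained table $\lambda(I-J/V)$ and a trained column with value $\chi_j$ satisfy*

$$
\lambda=-\frac{\eta}{V-1}\,\dot L,\qquad \chi_j=-\frac\eta V\,\dot L.
$$

*Here the derivative is taken just before the step, with that table set to $\theta I$, or with every entry of that column set to $\theta$.*

*Proof.* The rank-one matrices attached to the scores of a trained matrix are orthonormal in the Frobenius inner product. A step from zero therefore produces the associative memory whose scores are $-\eta$ times the corresponding partial derivatives of $L$.

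Apply a permutation of $\mathcal V$ to all token indices of all tables and columns. This leaves $L$ unchanged, because the law of $(z,y)$ is invariant under relabeling. The gradient at an invariant point is thus invariant. The initial point is zero, so all three iterates are invariant. Consequently each column is constant, and each table is a combination of $I$ and $J$.

Attention weights sum to one, so adding a multiple of $J$ to a table shifts all arguments of a softmax equally. This does not change $L$. The entries of a trained table therefore sum to zero, and the table equals $\lambda(I-J/V)$. Its trace $(V-1)\lambda$ is $-\eta$ times the derivative in the direction $I$. Summing a column gives the formula for $\chi_j$ in the same way. ∎

**Lemma 2 (Swapping).** *In model (2), let the output table be $\omega(I-J/V)$ with $\omega=O(1)$. Let $b=\sigma(S+\theta f+o(\theta))$, where $S,f\in\mathbb R^T$ depend on the input only through $t_q$. If $S_t=O(1/T)$ and $f_t=O(1/t_o)$ for all $t$, then*

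$$
-\dot L=\frac\omega T\Big\{\mathbb E[f_{t_o}-\bar f]+O(\epsilon\mu)\Big\}.
$$

*Proof.* Equation (6) holds with $c_t=\omega b_t$. Condition on $t_q$, so that $b$ and $\dot b$ are deterministic. At $\theta=0$ we have $b_t=1/T+O(T^{-2})$, and hence

$$
\dot b_t=b_t\Big(f_t-\sum_sb_sf_s\Big)=\frac{f_t-\bar f}{T}+O\Big(\frac1{T^2t_o}\Big).\tag{10}
$$

In particular $\dot b_t=O(1/(Tt_o))$. Put $g_t=\mathbb E[\delta_t-p_{z_t}\mid t_q]$, so that $-\dot L=\omega\,\mathbb E\sum_tg_t\dot b_t$.

The logits are $O(1)$, so every $p_v$ is $O(1/V)$. The label is at $t_o$, and also at $t_q$ if $t_o=T$. Any other position holds it with probability at most $1/(V-1)$. Therefore

$$
g_t=\mathbf 1\{t=t_o\}+\mathbf 1\{t=t_q,\ t_o=T\}+O(1/V).\tag{11}
$$

Fix $s\notin\{t_q,t_o,T\}$, and let $t$ be another position outside this set. Swapping $z_s$ and $z_t$ preserves the label and the conditional law of the input. It changes each logit by at most $|\omega||b_s-b_t|=O(T^{-2})$, and so changes each $p_v$ by $O(T^{-2})$. Thus $g_t-g_s=O(T^{-2})$.

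Use this bound outside $\{t_q,t_o,T\}$, and use (11) at the at most three remaining positions. Since $\sum_t\dot b_t=0$,

$$
\sum_tg_t\dot b_t=\sum_t(g_t-g_s)\dot b_t=\dot b_{t_o}+O\Big(\frac{\epsilon+\mathbf 1\{t_o=T\}}{Tt_o}\Big).
$$

Substitute (10), take expectations, and apply (4). ∎

This completes the proof of Theorems 1–3. The remaining subsections prove the two supplementary statements.

### B.2 Previous token head

*Proof of Corollary 1.* We first bound $\kappa$. Let $N_t=\#\{s\le t:z_s=z_t\}$. Setting the third table in (5) to $\theta I$ moves the second-layer scores in the direction

$$
\frac\psi t\sum_{s\le t}\mathbf 1\{z_s=z_t\}(u_s-m_t)=\psi\big(f^{(0)}_t+f'_t\big),\qquad f'_t=(N_t-1)f_t^{(0)}.
$$

By Step 3 and $\mathbb E[t_o^{-2}]=O(1/T)$, the term $f^{(0)}$ contributes $\frac{\omega\psi}{T}O(\epsilon)$ to $-\dot L$.

For the other term, $f'_{t_q}=0$ and $|f'_T|\le1/T$. At the remaining positions, $|f_t^{(0)}|=m_t/t$ and $\mathbb E[N_t-1\mid t_q]\le t/(V-1)$. Since $\sum_{t<T}\mathbb E\,m_t=1$, we get $\mathbb E\sum_t|f'_t|=O(\epsilon)$. Equation (6) and the first equality in (10) hold for any direction. They bound the contribution of $f'$ by

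$$
2|\omega\psi|\,\mathbb E\sum_tb_t|f_t'|=\frac{|\omega\psi|}{T}O(\epsilon).
$$

Hence $\kappa=K\cdot O(\epsilon)$, where $K=\eta\omega\psi/(VT)$.

For $V\ge T$ and large $T$, we have $K>0$ and $\chi_1\sim K(\log T)/T$. In contrast, $\kappa$ and all $\chi_j$ with $j\ne1$ are $O(K/T)$. Offsets $j\ge T$, which do not occur in training, have $\chi_j=0$. The first-layer score of $s$ at position $t$ is $\chi_{t-s}+\kappa(\mathbf 1\{z_s=z_t\}-1/V)$, which is therefore uniquely maximized at $s=t-1$. ∎

### B.3 The unsimplified model

*Proof of Proposition 1.* Here implied constants may depend on $\eta$ and $T$. Let $\omega'$ be the multiple for the additional output table. By Lemma 1, equation (6) holds with

$$
c_s=\omega b_s+\omega'\sum_{t\ge s}b_ta_{t,s}.
$$

It gives first $\omega,\omega'=O(V^{-1})$, and then that all four tables of $W_K^2$ are $O(V^{-2})$.

Let $Y=\{t_o\}$ if $t_o<T$, and $Y=\{T-1,T\}$ otherwise. With probability $1-O(1/V)$, the label occurs exactly at the positions in $Y$. Since $p_v=O(1/V)$,

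$$
-\dot L=\mathbb E\sum_{s\in Y}\dot c_s+O\Big(V^{-1}\max_{z,s}|\dot c_s|\Big).
$$

Put $n_t=|Y\cap\{1,\dots,t\}|/t$. Because $t_o$ is uniform on $\{2,\dots,T\}$,

$$
P(s\in Y)=\frac{1-\mathbf 1\{s=1\}+\mathbf 1\{s=T-1\}}{T-1},\qquad
\mathbb E\,n_t=\frac{1-\mathbf 1\{t\le T-2\}/t}{T-1}.\tag{12}
$$

**Step 1.** We obtain $V\omega\to\eta\,\mathbb E|Y|/T=\eta/(T-1)$ and $V\omega'\to\eta\,\mathbb E\,\bar n$. By (12), the second limit is positive and smaller than the first.

**Step 2.** For the table of $\psi$ we have $\dot b_t=(m_t-\bar m)/T$, so

$$
\psi=\frac\eta{VT}\Big\{\omega\,\mathbb E\sum_{s\in Y}(m_s-\bar m)+\omega'\,\mathbb E\sum_tn_t(m_t-\bar m)\Big\}+O(V^{-3}).
$$

Let $C$ denote an absolute constant. The first expectation is at least $\mu-C/T$, by the values of $m_t$ in Appendix A.3. Since $0\le n_t\le m_t$ and $\sum_tm_t\le2+\log(T/t_q)$, the second is at least

$$
-\frac1T\,\mathbb E\big(2+\log(T/t_q)\big)^2\ge-\frac CT.
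$$

By (4), for large fixed $T$ the score $\psi$ is eventually positive and of order $V^{-2}$.

**Step 3.** Now $b_t=1/T+O(V^{-2})$ and $\dot b_t=O(V^{-2})$. For column $j$, we have $\dot a_{t,s}=\mathbf 1\{t>j\}(\mathbf 1\{s=t-j\}-1/t)/t$. Hence

$$
\chi_j=\frac{\eta\omega'}{VT}\sum_{t>j}\frac{P(t-j\in Y)-\mathbb E\,n_t}{t}+O(V^{-3}).
$$

For $j\in\{0,1\}$, equation (12) shows that $T-1$ times this sum equals

$$
\sum_{t=j+1}^{T-2}\frac1{t^2}-\frac1{j+1}+\frac1{T-1+j}.
$$

As $T\to\infty$, this tends to $\pi^2/6-1$ for $j=0$ and to $\pi^2/6-3/2>0$ for $j=1$. So, for large fixed $T$ and all large $V$, we have $\chi_0>\chi_1>0$, and $\chi_1$ has order $V^{-2}$. ∎
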